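\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\hat{\mathbf{q}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bom}{\boldsymbol{\omega}}
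\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\Pro}{\mathsf{Prob}}

\begin{document}

\title{Sharp Steady-State Accuracy of Queue-Length-Based Congestion Control and Scheduling in O-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint flow-split, congestion control and scheduling (JFCS) framework of Nguyen \textit{et al.} for open radio access networks (O-RAN) trades delay against accuracy through a scaling factor $\varphi$. With queue-lengths of order $\varphi$, its mean rates are known to be within $\cO(1/\sqrt{\varphi})$ of the optimum and its utility within $\cO(1/\varphi)$. We show that the same algorithm is far more accurate, although its scheduler is discontinuous and its rate regions may be nonconvex. We have three main results: $i$) for every channel model given by finitely many elementary formulas and almost every choice of user weights, the rate error is $\cO(1/\varphi)$ and the mean queue-length is within $\cO(1)$ of its target; $ii$) in the same setting, we find the exact leading constants of the queue-length divergence and the utility gap; and $iii$) when rates come from a finite table, the utility gap is $\cO(1/\varphi^2)$ for almost all weights. The rate bound is sharp. Under zero-forcing beamforming with log-normal shadowing the error is $\Theta(1/\varphi)$, and there are models with exceptional weights at which it is $\Theta(1/\sqrt{\varphi})$.
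\end{abstract}

\section{Introduction}
An open radio access network (O-RAN) divides its control tasks by time scale. Traffic is steered among radio units (RUs) in a slow loop, while congestion control and scheduling run in a fast one. In the JFCS framework of Nguyen \textit{et al.} \cite{Nguyen}, the fast loop is the classical queue-length-based congestion control and scheduling (QCS) method \cite{ES07,NML08}. Each user equipment (UE) has a queue, its admitted rate decreases with the queue-length, and the scheduler maximizes the queue-weighted sum rate. A scaling factor $\varphi$ sets the operating point. Since queue-lengths grow linearly in $\varphi$, one wants the smallest $\varphi$ that delivers the required accuracy.

\subsection{Motivation}
Let $\bq^\infty$ be the steady-state queue-length vector, $\ba^\infty$ the mean steady-state congestion control rate, $\bq^*$ and $\ba^*$ their optimal values, and $U$ the network utility. Theorems 1 and 2 of \cite{Nguyen} state that
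\begin{equation}\label{eq:old}
\E\|\bq^\infty-\bq^*\|=\cO(\sqrt\varphi),\qquad
\|\ba^\infty-\ba^*\|=\cO(1/\sqrt\varphi),\qquad
U(\ba^*)-U(\ba^\infty)=\cO(1/\varphi).
\end{equation}
The rate error has the same order in \cite{ES07,Liu17}. According to \eqref{eq:old}, a rate error $\epsilon$ calls for a backlog of order $\epsilon^{-2}$.

The second bound in \eqref{eq:old} is deduced from the first, so it allows for no cancellation between upward and downward fluctuations. It is not evident that they cancel. The scheduled rate jumps when two beamformers tie. When the optimum lies on a flat face of the capacity region, even the mean service rate is discontinuous, and the algorithm keeps the queues next to the discontinuity. This leads to our question: \textit{what are the true orders of the three quantities in \eqref{eq:old}?}

\subsection{Main Contributions}
We answer this question without changing the algorithm. Table~\ref{tab} summarizes the results.
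\begin{itemize}
\item We improve the rate error from $\cO(1/\sqrt\varphi)$ to $\cO(1/\varphi)$, so a backlog of order $\epsilon^{-1}$ suffices (Theorem~\ref{thm2}). This holds for almost all user weights in every \emph{tame} channel model. The class contains the Rician model of \cite{Nguyen} with general beamforming, maximum ratio transmission (MRT) or zero-forcing beamforming (ZFBF). No smoothness of the capacity region is assumed.
\item We replace the first and third bounds in \eqref{eq:old} by asymptotic equalities with explicit constants (Theorem~\ref{thm2}). For every channel law, we also strengthen the first to a Gaussian tail bound (Theorem~\ref{thm1}).
\item For finite rate tables and almost all weights, we improve the utility gap from $\cO(1/\varphi)$ to $\cO(1/\varphi^2)$ (Corollary~\ref{cor:table}). We also prove that the exceptional weights cannot be removed and that the order $1/\varphi$ of the rate error cannot be lowered (Corollaries~\ref{cor:table} and \ref{cor:zf}).
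\end{itemize}

\begin{table}[h]
\centering
\caption{Steady-state guarantees of the QCS loop (last column: tame models, almost all weights)}\label{tab}
\begin{tabular}{l|l|l}
\hline
Quantity & Bound in \cite{Nguyen} & This paper\\
\hline\hline
Rate error & $\cO(1/\sqrt\varphi)$ & $\cO(1/\varphi)$, sharp\\
Utility gap & $\cO(1/\varphi)$ & $(\mathsf{C}_U+o(1))/\varphi$\\
Utility gap, finite rate table & $\cO(1/\varphi)$ & $\cO(1/\varphi^2)$\\
Mean queue-length divergence & $\cO(\sqrt\varphi)$ & $(\mathsf{C}_q+o(1))\sqrt\varphi$\\
Mean total queue-length & $\cO(\varphi)+\cO(\sqrt\varphi)$ & $\|\bq^*\|_1+\cO(1)$\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Organization and Mathematical Notation}
Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:dual} develops the dual structure. Section~\ref{sec:perf} states the performance results, Section~\ref{sec:ex} evaluates them on an example, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

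\textit{Mathematical notation:} Bold letters are vectors or matrices, $\bx\cdot\by$ is the inner product, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\partial h$ for the subdifferential of a convex function and $\mathbb{I}\{\cdot\}$ for an indicator. The positive constants $c,C$ and those in $\cO(\cdot)$ may depend on the network, the utilities and the weights, but not on $\varphi$. The words ``null'' and ``almost every'' refer to Lebesgue measure.

\section{Related Work}\label{sec:rw}
The QCS method and its utility gap of $\cO(1/\varphi)$ at backlog $\cO(\varphi)$ are classical \cite{ES07,NML08}. Liu \textit{et al.} \cite{Liu17} derived bounds of the form \eqref{eq:old} for massive MIMO, and \cite{Nguyen} follows their analysis. Huang and Neely \cite{HN11} proved that the queues concentrate exponentially around a scaled Lagrange multiplier when the dual function is locally polyhedral or locally smooth. Better utility--delay tradeoffs are available from \emph{other} algorithms, which use exponential Lyapunov functions \cite{Neely06}, place-holder bits \cite{HN11} or momentum \cite{Liu16}. Those results do not determine the accuracy of QCS itself, and we make no claim that QCS attains the best tradeoff among all algorithms.

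The queue update is a stochastic approximation with constant step size $1/\varphi$. For smooth dynamics, the bias is known to be of the order of the step size \cite{DDB20,AG24}, and the scaled steady state is asymptotically Gaussian \cite{CMM21,Wang26}. For contractive dynamics that are not differentiable, Zhang \textit{et al.} \cite{ZHCX24,ZX26} found a bias of the order of the square root of the step size. The mean dynamics are continuous in all of these works, which excludes flat faces of the capacity region. Borkar \cite{Borkar26} studied the effective flow when the drift is discontinuous across a manifold.

The closest work in method is that of Davis, Drusvyatskiy and Jiang \cite{DDJ23}, who proved asymptotic normality of averaged nonsmooth iterations with vanishing step sizes. From them we take the idea of following the projection of the iterate onto an active manifold in the sense of Lewis \cite{Lewis02}. Our condition (R2) is a channel-by-channel version of the Verdier-type condition in \cite{DDJ23,BHS24}. Conditions of this kind hold generically for semialgebraic or definable objectives \cite{DIL16,BHS24}. Averaging over the fading can take a function out of those classes, so Lemma~\ref{lem:generic} needs its own proof. We also use the steady-state drift method of \cite{ES12}, a level-set recursion in the style of \cite{BGT01}, and characteristic functions as in \cite{CMM21}.

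To our knowledge, neither the $\cO(1/\varphi)$ rate error for discontinuous mean service rates nor the $\cO(1/\varphi^2)$ utility gap has been established for QCS before.

\section{Network Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
There are $K$ UEs. Each frame $t=1,2,\dots$ consists of $T_f$ slots of duration $\tau$. In a slot with channel state $\bH$, the RUs can deliver any rate vector in a region $\mathscr{C}_{\bH}$, which need not be convex.

\begin{assumption}\label{as:ch}
The region $\mathscr{C}_{\bH}$ is a nonempty compact subset of $[0,r^{\max}]^K$ that depends measurably on $\bH$. The channel tuples $(\bH_1,\dots,\bH_{T_f})$ of different frames are independent and identically distributed, and all slots have the same marginal law.
\end{assumption}

Slots of one frame may be arbitrarily dependent, for example through common large-scale fading.

Our main theorem concerns models that can be written down by formulas. A set is \emph{definable} if it is described by a finite formula built from real constants, arithmetic, inequalities, $\exp$, analytic functions restricted to compact cubes, logical connectives and quantifiers over the reals. A function is definable if its graph is. These sets form the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{vdDM96}.

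\begin{definition}
The model is \emph{tame} if $\mathscr{C}_{\bH}$ has the same law as $\mathscr{C}_{\bxi}$, where $\bxi$ is uniform on a cube $(0,1)^l$, each $\mathscr{C}_{\bxi}\subset[0,r^{\max}]^K$ is nonempty and compact, and $\{(\bxi,\br):\br\in\mathscr{C}_{\bxi}\}$ is definable.
\end{definition}

Gaussian variables are definable functions of uniform ones by the Box--Muller formula. Hence the model of \cite{Nguyen}, with uniformly placed UEs, three-slope path loss, log-normal shadowing and Rician fading, is tame when rates are capped at $r^{\max}$. This is so for general beamforming, MRT and ZFBF. A model whose rates lie in a finite table is tame under any fading law, since $\mathscr{C}_{\bH}$ then takes finitely many values.

\subsection{Problem Formulation}
For $\bp\in\R^K$, let
\[
V(\bp,\bH)\triangleq\max_{\br\in\mathscr{C}_{\bH}}\bp\cdot\br,\qquad h(\bp)\triangleq\E\,V(\bp,\bH),
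\]
and let $\cR(\bp,\bH)$ be the set of maximizers. The capacity region is $\Lambda\triangleq\{\ba:\bp\cdot\ba\le h(\bp)\ \forall\bp\ge0\}$. Given weights $\bom\in(0,\infty)^K$, the optimal rate $\ba^*$ solves
\[
\max\ U(\ba)\triangleq\sum_{k=1}^K\omega_kU_k(a_k)\quad\mathrm{s.t.}\quad\ba\in\Lambda\cap[0,A^{\max}]^K .
\]

\begin{assumption}\label{as:u}
Each $U_k$ is increasing and of class $C^3$ on $[0,A^{\max}]$, where $0<\psi\le-U_k''\le\Psi$.
\end{assumption}

We call $\bom$ \emph{admissible} if $0<a_k^*<A^{\max}$ for all $k$. Assumptions~\ref{as:ch} and \ref{as:u} and admissibility are in force throughout. We set $\bp^*\triangleq\nabla U(\ba^*)>0$ and $\bq^*\triangleq\varphi\tau\bp^*$.

\subsection{The QCS Loop and Its Steady State}
Let $\varphi\ge1$, and call $\bp\triangleq\bq/(\varphi\tau)$ the price vector. The queues start empty. In slot $s$ of each frame, the congestion controller, scheduler and queue update of \cite[Algorithm 1]{Nguyen} read
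\begin{equation}\label{eq:alg}
\ba_s=\alpha(\bp_s)\triangleq\operatorname*{argmax}_{\ba\in[0,A^{\max}]^K}\{U(\ba)-\bp_s\cdot\ba\},\qquad
\br_s\in\cR(\bp_s,\bH_s),\qquad
\bp_{s+1}=\Bigl[\bp_s+\frac{\ba_s-\br_s}{\varphi}\Bigr]^+ .
\end{equation}
Ties may be broken by any causal rule. We suppress the frame index. Thus $\bp=\bp_1$ and $\bp^+=\bp_{T_f+1}$ are the prices at the start and end of a frame, and $\bar\ba,\bar\br$ are the averages over its slots. We write $\E_t$ for expectation given the history before the frame, and put
\[
\delta\triangleq T_f/\varphi,\qquad B\triangleq\sqrt K\max\{A^{\max},r^{\max}\}.
\]
Prices move by at most $\delta B$ within a frame. They stay in the box $\mathcal P\triangleq\prod_k[0,\omega_kU_k'(0)+A^{\max}]$, because $a_k=0$ whenever $p_k\ge\omega_kU_k'(0)$.

A discontinuous recursion need not converge in distribution, so we define the steady state by time averages. For a bounded sequence $X[t]$, let $\E_\infty X$ be the limit of $T^{-1}\sum_{t\le T}\E X[t]$ along a fixed free ultrafilter, and let $\Pro_\infty$ be $\E_\infty$ of an indicator. This is the ordinary limit whenever the latter exists. Our estimates do not depend on the ultrafilter, so they hold for all limit points. The functional $\E_\infty$ is linear and monotone, and
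\begin{equation}\label{eq:zero}
\E_\infty\{F(\bp^+)-F(\bp)\}=0\quad\text{for every bounded measurable }F\text{ on }\mathcal P.
\end{equation}
On continuous functions of $\bp$ it is given by a probability measure, the steady-state law. The mean steady-state rate is $\ba^\infty\triangleq\E_\infty\bar\ba$.

\begin{remark}
The recursion \eqref{eq:alg} is the system analyzed in \cite[Appendices B and C]{Nguyen}. Those proofs also concern only the queues $\bq$, use an exact maximizer over $\mathscr{C}_{\bH}$ without the delay constraint, and take the optimal rates to be unclipped. We ask for one more derivative of $U_k$, which the logarithmic utility used there has. The weights $\omega_k$ are absorbed into $U_k$ in \cite{Nguyen}.
\end{remark}

\section{Dual Structure of the Problem}\label{sec:dual}
\subsection{The Dual Gap}
The dual function minus its minimum is $\Gamma\triangleq f+g$, where
\[
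f(\bp)\triangleq\max_{\ba\in[0,A^{\max}]^K}\{U(\ba)-U(\ba^*)-\bp\cdot(\ba-\ba^*)\},\qquad g(\bp)\triangleq h(\bp)-\bp\cdot\ba^* .
\]
By admissibility, $\ba^*$ maximizes $\bp^*\cdot\ba$ over $\Lambda$, whose support function on $\R^K_+$ is $h$. Thus $g(\bp^*)=0$ and $g\ge0$ near $\bp^*$. By convexity, $g\ge0$ everywhere and $\ba^*\in\partial h(\bp^*)$.

The map $\alpha$ is Lipschitz, is $C^2$ near $\bp^*$, and satisfies $\nabla f=\ba^*-\alpha$. Hence $f$ has its minimum $0$ at $\bp^*$, with Hessian
\[
\bG\triangleq\operatorname{diag}\bigl(-1/(\omega_kU_k''(a_k^*))\bigr)\succ0 .
\]
Since $f$ is convex and $\mathcal P$ is bounded, there is $\mu>0$ with
\begin{equation}\label{eq:growth}
\Gamma(\bp)\ge f(\bp)\ge\mu\|\bp-\bp^*\|^2,\qquad\bp\in\mathcal P .
\end{equation}

\subsection{Regular Weights}
The function $h$ may have a kink at $\bp^*$. We separate the directions along the kink from those across it. For an embedded $C^3$ manifold $\cM\subset\R^K$, let $\mathbf P_{\by}$ be the orthogonal projector onto its tangent space at $\by$, and let
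\[
\Omega(\by,\rho,\bH)\triangleq\max\bigl\{\|\mathbf P_{\by}(\br-\br')\|:\ \|\bp-\by\|\le\rho,\ \br\in\cR(\bp,\bH),\ \br'\in\cR(\by,\bH)\bigr\}.
\]
This is the largest tangential change of the schedule caused by a price change of size $\rho$.

\begin{definition}
The weight vector $\bom$ is \emph{regular} if there is such a manifold $\cM\ni\bp^*$ with the following properties.
\begin{itemize}
\item[(R1)] The restriction of $h$ to $\cM$ is $C^3$ near $\bp^*$.
\item[(R2)] There are $C,\rho_0>0$ such that $\E\,\Omega(\by,\rho,\bH)\le C\rho$ for all $\by\in\cM$ near $\bp^*$ and all $0<\rho\le\rho_0$.
\item[(R3)] There is $c>0$ such that $g(\bp^*+\bn)\ge c\|\bn\|$ for all $\bn$ normal to $\cM$ at $\bp^*$.
\end{itemize}
\end{definition}

In (R2), the maximum over prices is inside the expectation. We need this because prices and channels are correlated within a frame. The next lemma, proved in Appendix~\ref{app:generic}, shows that tame models satisfy all three conditions generically.

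\begin{lemma}\label{lem:generic}
In a tame model, almost every admissible $\bom$ is regular and has $\ba^*$ in the relative interior of $\partial h(\bp^*)$.
\end{lemma}

For regular $\bom$, let $d=\dim\cM$. Choose orthonormal coordinates $\bv=(\bv_\parallel,\bv_\perp)\in\R^d\times\R^{K-d}$ along the tangent and normal spaces at $\bp^*$. Locally, $\cM$ is parametrized by
\[
\chi(\bu)=\bp^*+(\bu,\nu(\bu)),\qquad\nu\in C^3,\quad\nu(0)=0,\quad\nu'(0)=0 .
\]
Let $\bG_\parallel$ be the tangential block of $\bG$, and let $\bar\br^*=T_f^{-1}\sum_s\br_s^*$ with $\br_s^*\in\cR(\bp^*,\bH_s)$. Letting $\rho\to0$ in (R2) shows that $\bar\br^*_\parallel$ almost surely does not depend on the choice of the $\br_s^*$. Define
\begin{equation}\label{eq:mat}
\bQ\triangleq\nabla^2(g\circ\chi)(0)\succeq0,\qquad\bL\triangleq\bQ+\bG_\parallel\succ0,\qquad
\bSig\triangleq\operatorname{Cov}(\bar\br^*_\parallel),\qquad
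\bS\triangleq\int_0^\infty e^{-\lambda\bL}\bSig e^{-\lambda\bL}\,d\lambda .
\end{equation}

\section{Performance Analysis}\label{sec:perf}
We begin with a concentration bound that needs neither tameness nor regularity. We then state the main theorem and apply it to two transmission designs.

\begin{theorem}[Tail of the queue-length divergence]\label{thm1}
For all $\varphi\ge1$ and $y\ge0$,
\begin{equation}\label{eq:tail}
\E_\infty\Gamma(\bp)\le\delta B^2/2,\qquad\Pro_\infty\bigl(\Gamma(\bp)>y\delta B^2\bigr)\le2^{(1-y)/2}.
\end{equation}
In particular, for $\lambda\ge0$,
\[
\Pro_\infty\bigl(\|\bq-\bq^*\|>\lambda\sqrt\varphi\bigr)\le\sqrt2\cdot2^{-\mu\lambda^2/(2\tau^2T_fB^2)} .
\]
Moreover, $\|\ba^\infty-\ba^*\|=\cO(1/\sqrt\varphi)$ and $U(\ba^*)-U(\ba^\infty)\le\delta B^2/2$.
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. Theorem~\ref{thm1} recovers the three orders in \eqref{eq:old}. Because it controls $\Gamma$ and not only the distance to $\bp^*$, it also confines the price to within $\cO(1/\varphi)$ across a kink. This is the starting point for the main result.

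\begin{theorem}[Optimality]\label{thm2}
In a tame model, the following hold for almost every admissible $\bom$ as $\varphi\to\infty$. They also hold in any model for every regular $\bom$.
\begin{itemize}
\item[(a)] The mean rates and queue-lengths satisfy
\[
\|\ba^\infty-\ba^*\|=\cO(1/\varphi),\qquad\|\E_\infty\bq-\bq^*\|=\cO(1).
\]
\item[(b)] The steady-state law of $(\bq-\bq^*)/(\tau\sqrt{T_f\varphi})$ converges, with all moments, to that of $(\mathbf Z,0)$, where $\mathbf Z\sim\mathcal N(0,\bS)$. Hence
\[
\E_\infty\|\bq-\bq^*\|=(\mathsf C_q+o(1))\sqrt\varphi,\qquad\mathsf C_q\triangleq\tau\sqrt{T_f}\,\E\|\mathbf Z\| .
\]
\item[(c)] The utility gap is
\[
U(\ba^*)-U(\ba^\infty)=\frac{\mathsf C_U+o(1)}{\varphi},\qquad\mathsf C_U\triangleq\frac{T_f}{2}\operatorname{tr}(\bQ\bS).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:thm2}. By part (b), the queues do fluctuate on the scale $\sqrt\varphi$ whenever $\bSig\ne0$. Part (a) shows that these fluctuations cancel in the mean. It also removes the $\sqrt\varphi$ term from \cite[Corollary 1]{Nguyen}.

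\begin{corollary}[Total queue-length]
For regular $\bom$, $\E_\infty\|\bq\|_1=\tau\|\bp^*\|_1\varphi+\cO(1)$.
\end{corollary}
\begin{proof}
Queue-lengths are nonnegative, so $\E_\infty\|\bq\|_1=\sum_k\E_\infty\hat q_k$. Apply Theorem~\ref{thm2}(a).
\end{proof}

Practical systems choose rates from a finite modulation and coding table. There the order of the utility gap improves as well.

\begin{corollary}[Finite rate tables]\label{cor:table}
Suppose all regions $\mathscr{C}_{\bH}$ are subsets of one finite set, and let $\mathcal F\triangleq\partial h(\bp^*)$.
\begin{itemize}
\item[(i)] If $\ba^*$ is in the relative interior of $\mathcal F$, as it is for almost every admissible $\bom$, then $\bom$ is regular and
\[
\|\ba^\infty-\ba^*\|=\cO(1/\varphi),\qquad U(\ba^*)-U(\ba^\infty)=\cO(1/\varphi^2).
\]
\item[(ii)] Otherwise, there is $\bv\ne0$ parallel to $\mathcal F$ with $\bv\cdot\ba^*=\max_{\br\in\mathcal F}\bv\cdot\br$. If, for one such $\bv$, the variable $X\triangleq T_f^{-1}\sum_s\max_{\br\in\cR(\bp^*,\bH_s)}\bv\cdot\br$ has positive variance, then
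\[
\|\ba^\infty-\ba^*\|=\Theta(1/\sqrt\varphi),\qquad U(\ba^*)-U(\ba^\infty)=\Theta(1/\varphi).
\]
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:table}. By (i), a utility gap $\epsilon$ needs a backlog of only $\cO(1/\sqrt\epsilon)$ in place of $\cO(1/\epsilon)$. Case (ii) occurs in Section~\ref{sec:ex}, so ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm2}.

Finally, consider the ZFBF design of \cite{Nguyen}. Each of $J$ RUs serves all $K\ge2$ UEs on its own band. In normalized units, RU $j$ gives UE $k$ the rate $\min\{\ln(1+\gamma_k^jP_k^j),R\}$, subject to $\sum_kP_k^j\le1$. We assume \emph{independent log-normal shadowing}: $\gamma_k^j=e^{N_k^j}\tilde\gamma_k^j$, where the $N_k^j$ are independent nondegenerate Gaussian variables that are fixed over a frame. The factors $\tilde\gamma_k^j>0$ collect path loss, small-scale fading and the zero-forcing projection. They are independent of the $N_k^j$ and otherwise arbitrary.

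\begin{corollary}[ZFBF]\label{cor:zf}
In this model, every admissible $\bom$ is regular, $\mathsf C_U>0$, and $\|\ba^\infty-\ba^*\|=\Theta(1/\varphi)$.
\end{corollary}

The proof is in Appendix~\ref{app:zf}.

\begin{remark}
In \cite[Appendix C]{Nguyen}, the utility gap is bounded by a multiple of $\|\ba^\infty-\ba^*\|^2$. That step omits the first-order term $\bp^*\cdot(\ba^*-\ba^\infty)$, which dominates in Corollary~\ref{cor:zf}. The order $\cO(1/\varphi)$ stated there is nevertheless correct by Theorem~\ref{thm1}. For finite tables we prove that the first-order term is exponentially small.
\end{remark}

\section{Numerical Example}\label{sec:ex}
The values in this section are computed from the formulas above, not by simulation. Let $K=2$, $T_f=1$, $A^{\max}=1$ and $U_k(a)=\ln(1+a)$. Each channel is ON with probability $1/2$, independently of the other, and one ON user per slot can be served at rate $1$. The capacity region is given by $a_1,a_2\le1/2$ and $a_1+a_2\le3/4$, and all weights are admissible.

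For $5/6<\omega_1/\omega_2<6/5$, the set $\mathcal F$ is the segment from $(1/2,1/4)$ to $(1/4,1/2)$, and $\ba^*$ is in its relative interior. For ratios outside $[5/6,6/5]$, we have $\mathcal F=\{\ba^*\}$. In both cases the rate error is $\cO(1/\varphi)$ and the utility gap is $\cO(1/\varphi^2)$. At the ratio $6/5$, the optimum $\ba^*=(1/2,1/4)$ is an endpoint of the segment. With $\bv=(1,-1)$, the variable $X$ takes the values $1$, $-1$ and $0$, so the rate error is $\Theta(1/\sqrt\varphi)$. The ratio $5/6$ is symmetric. Thus the last two bounds in \eqref{eq:old} are tight for exactly two weight ratios.

For $\omega_1=\omega_2=11/8$, we get $\ba^*=(3/8,3/8)$, $d=1$, $\bQ=0$, $\bL=11/8$, $\bSig=3/32$ and $\bS=3/88$. Hence $\mathsf C_q=\tau\sqrt{3/(44\pi)}\approx0.147\tau$. The constant of \cite[Theorem 1]{Nguyen}, with $A_1^{\max}=1$, is about $1.66\tau$.

\section{Conclusion}\label{sec:con}
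In tame channel models and for almost all weights, the QCS loop of the JFCS framework has a mean rate error of $\cO(1/\varphi)$. With finite rate tables, its utility gap is $\cO(1/\varphi^2)$. The earlier order $1/\sqrt\varphi$ can be attained, but only on a null set of weights. Our constants depend on the instance and are not claimed to be uniform near that set. Schedulers that find only a local optimum, and the coupling with the learned flow split, remain to be analyzed.

\appendices
\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}
We use three standard facts of o-minimal geometry \cite{vdDM96} and a theorem of Paw{\l}ucki \cite{Paw24}.
\begin{itemize}
\item[(F1)] A definable set is a finite union of $C^3$ cells. A bounded cell of dimension $d\ge1$ is an embedded manifold $\chi(O)$, where $O\subset\R^d$ is bounded, open and definable, and $\chi$ is a definable $C^3$ embedding. A definable subset of $\R^d$ is null exactly when it has empty interior, or equivalently dimension less than $d$, and its closure is then null. A definable function on an open set is $C^1$ outside a closed definable null set.
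\item[(F2)] A definable family of nonempty sets has a definable selection.
\item[(F3)] In a definable family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and intervals on which it is monotone and $C^1$. By Fubini's theorem, $\int\|\nabla F\|$ is therefore uniformly bounded over any definable family of uniformly bounded functions $F$ on subsets of a fixed box.
\item[(F4)] \cite{Paw24} For a compact definable $\mathcal X\subset\R^N$ and an integer $k\ge1$, there are a finite simplicial complex $\mathcal T$ in $\R^N$ and a definable homeomorphism $\vartheta:|\mathcal T|\to\mathcal X$ that is a $C^k$ embedding on each open simplex and has a definable $C^k$ extension to a neighborhood of $|\mathcal T|$.
\end{itemize}
We say that a property holds \emph{generically on $O$} if it holds in a neighborhood of each point outside a closed definable null set, with constants that may depend on the point.

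\begin{lemma}\label{lem:bv}
Let $O\subset\R^d$ be bounded, open and definable, and let $F(\bu,\rho,\bxi)$ be bounded and definable on $O\times(0,1)\times(0,1)^l$. Generically on $O$, there are $C,\rho_0>0$ such that, for all $\rho\le\rho_0$, the function $F$ is $C^1$ near $(\bu,\rho,\bxi)$ for almost every $\bxi$, and $\int\|\nabla_{\bu}F(\bu,\rho,\bxi)\|\,d\bxi\le C$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the open set of points near which $F$ is $C^1$. Call $(\bu,\rho)$ good if $(\bu,\rho,\bxi)\in\mathcal Z$ for almost every $\bxi$. By (F1), this condition is definable and almost every pair is good. So, for almost every $\bu$, all but finitely many $\rho$ give good pairs. Define
\[
\kappa(\bu,\rho)\triangleq\sup_{\bxi:(\bu,\rho,\bxi)\in\mathcal Z}\frac{\|\nabla_{\bu}F\|}{1+\|\nabla_{\bxi}F\|}\in[0,\infty],
\]
with $\sup\emptyset=0$. On the set $O_{\rho,\lambda}=\{\bu:\kappa(\bu,\rho)>\lambda\}$, select a point $\bxi(\bu)$ at which the ratio exceeds $\lambda$, definably in $(\bu,\rho,\lambda)$. Put $\tilde F(\bu)=F(\bu,\rho,\bxi(\bu))$. Almost everywhere on $O_{\rho,\lambda}$, the chain rule gives $\nabla_{\bu}F=\nabla\tilde F-\bxi'(\bu)^\sfT\nabla_{\bxi}F$, and hence
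\[
\lambda<\|\nabla\tilde F(\bu)\|+\|\bxi'(\bu)\| .
\]
By (F3), $O_{\rho,\lambda}$ has volume at most $C/\lambda$, with $C$ independent of $\rho$ and $\lambda$.

The limit $\kappa(\bu,0+)$ exists in $[0,\infty]$ by monotonicity. By Fatou's lemma it exceeds $\lambda$ on a set of volume at most $C/\lambda$, so it is finite almost everywhere. For almost every $\bu$, there is therefore $\beta(\bu)\in(0,1)$ such that $(\bu,\rho)$ is good and $\kappa(\bu,\rho)\le1/\beta(\bu)$ for all $\rho\le\beta(\bu)$. Select $\beta$ definably. Generically it is continuous, and hence locally bounded below by some $\rho_0>0$. For $\rho\le\rho_0$,
\[
\int\|\nabla_{\bu}F\|\,d\bxi\le\rho_0^{-1}\int(1+\|\nabla_{\bxi}F\|)\,d\bxi\le C,
\]
again by (F3).
\end{proof}

Conditions (R1) and (R2) involve only the channel law, so they make sense at any point of a manifold. Consider a bounded cell $\chi(O)\subset(0,\infty)^K$ of dimension $d\ge1$.

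\textit{Step 1: (R1) holds generically on $O$.} Let $\mathcal X\subset\R^N$, with $N=d+l+1$, be the closure of
\[
\{(\bu,\bxi,y)\in O\times(0,1)^l\times\R:\ 0\le y\le V(\chi(\bu),\bxi)\}.
\]
The $\bu$-marginal of Lebesgue measure on $\mathcal X$ has the continuous density $h\circ\chi$ on $O$. Apply (F4) with $k=N+4$, and let $\pi$ be the $\bu$-component of $\vartheta$. The marginal is then the sum, over the $N$-simplices $\sigma$, of the images under $\pi$ of the measures on $\sigma$ with density $|\det\vartheta'|$. The determinant does not change sign on $\sigma$, so this density has a $C^{k-1}$ extension.

By Sard's theorem, the critical values of the restrictions of $\pi$ to the open simplices of all dimensions form a definable null set. Let $\bu_0\in O$ lie outside its closure. At a point of $\sigma\cap\pi^{-1}(\bu_0)$, the components of $\pi$ and the $j$ barycentric coordinates that vanish there have independent differentials. They extend to a $C^k$ chart in which $\sigma$ is locally $\R^d\times\R_+^j\times\R^{N-d-j}$ and $\pi$ is the first projection.

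Cover the compact set $\sigma\cap\pi^{-1}(\bu_0)$ by finitely many such charts and take a smooth partition of unity. Near $\bu_0$, the marginal density becomes a finite sum of integrals over the fixed domains $\R_+^j\times\R^{N-d-j}$ of compactly supported $C^{k-1}$ functions. Thus $h\circ\chi$ is $C^3$ near $\bu_0$.

\textit{Step 2: (R2) holds generically on $O$.} The maximum defining $\Omega(\chi(\bu),\rho,\bxi)$ is attained, by compactness. Select, definably in $(\bu,\rho,\bxi)$, a vector $\be$ with $\|\be\|\le1$ and rates $\br\in\cR(\chi(\bu)+\rho\be,\bxi)$ and $\br'\in\cR(\chi(\bu),\bxi)$ that attain it. The function
\[
W\triangleq\rho^{-1}\bigl[V(\chi(\bu)+\rho\be,\bxi)-V(\chi(\bu),\bxi)\bigr]
\]
is definable and bounded by $B$. Apply Lemma~\ref{lem:bv} to $W$, to $V(\chi(\bu),\bxi)$ and to the components of $\be$.

Fix a point at which all of these are differentiable, and freeze $\br$ at its value there. As a function of $\bu$, the difference $V(\chi+\rho\be,\bxi)-\br\cdot(\chi+\rho\be)$ is nonnegative and vanishes at the point, so its gradient is zero. The same holds for $V(\chi,\bxi)-\br'\cdot\chi$. Subtracting the two identities gives
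\[
\chi'(\bu)^\sfT(\br-\br')=\rho\bigl[\nabla_{\bu}W-(\partial\be/\partial\bu)^\sfT\br\bigr].
\]
The columns of $\chi'(\bu)$ form a continuous basis of the tangent space. Locally, therefore, $\Omega\le C\rho(\|\nabla_{\bu}W\|+\|\partial\be/\partial\bu\|)$. Integrating over $\bxi$ proves (R2).

\textit{Step 3: (R3) holds for almost all weights.} The points of a cell excluded in Steps 1 and 2 form a definable set of smaller dimension, and (R1) and (R2) are trivial in dimension zero. By induction on dimension, $(0,\infty)^K$ is a countable union of $C^3$ manifolds $\cM$ that satisfy (R1) and (R2) at every point.

For one such $\cM$, let $\mathcal L_{\by}$ be the affine space of all $\ba$ such that $\mathbf P_{\by}\ba$ is the gradient of $h|_{\cM}$ at $\by$. It is parallel to the normal space and contains $\partial h(\by)$. The set $\mathcal L=\{(\by,\ba):\by\in\cM,\ \ba\in\mathcal L_{\by}\}$ is a $C^2$ manifold of dimension $K$. Let $\mathcal B\subset\mathcal L$ be the Borel set of pairs with $\ba$ on the boundary of $\partial h(\by)$ in $\mathcal L_{\by}$. The boundary of a convex set is null, so $\mathcal B$ is null in $\mathcal L$ by Fubini's theorem.

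The map $(\by,\ba)\mapsto(y_k/U_k'(a_k))_{k\le K}$ is $C^1$ on the part of $\mathcal L$ where $\ba\in(0,A^{\max})^K$. It therefore sends that part of $\mathcal B$ to a null subset of $\R^K$. Let $\bom$ be admissible and outside these countably many null sets, and take $\cM\ni\bp^*$. The map sends $(\bp^*,\ba^*)$ to $\bom$, so $\ba^*$ is interior to $\partial h(\bp^*)$ in $\mathcal L_{\bp^*}$. Hence, for some $c>0$, we have $\ba^*+c\bn/\|\bn\|\in\partial h(\bp^*)$ for all normal $\bn\ne0$. The subgradient inequality gives (R3). \hfill$\square$

\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}
Let $\Gamma_s(\bp)=f(\bp)+V(\bp,\bH_s)-\bp\cdot\ba^*$. This function is convex and $B$-Lipschitz, has mean $\Gamma$, and has the subgradient $\br_s-\ba_s$ at $\bp_s$. For any $\bz\ge0$ determined before the frame,
\begin{align*}
\|\bp_{s+1}-\bz\|^2&\le\|\bp_s-\bz\|^2-\frac2\varphi(\bp_s-\bz)\cdot(\br_s-\ba_s)+\frac{B^2}{\varphi^2},\\
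(\bp_s-\bz)\cdot(\br_s-\ba_s)&\ge\Gamma_s(\bp_s)-\Gamma_s(\bz)\ge\Gamma_s(\bp)-\Gamma_s(\bz)-(s-1)B^2/\varphi .
\end{align*}
Summing over the frame gives
\begin{equation}\label{eq:drift}
\E_t\|\bp^+-\bz\|^2\le\|\bp-\bz\|^2-2\delta\bigl(\Gamma(\bp)-\Gamma(\bz)\bigr)+\delta^2B^2 .
\end{equation}

Put $Y=\Gamma(\bp)/(\delta B^2)$. For $y\ge0$, let $F$ be the squared distance to $\{\bz\ge0:\Gamma(\bz)\le y\delta B^2\}$. If $Y\le y-1$, both $\bp$ and $\bp^+$ lie in this set. Otherwise, apply \eqref{eq:drift} with $\bz$ the projection of $\bp$ onto it. In both cases,
\[
\E_tF(\bp^+)-F(\bp)\le\delta^2B^2\bigl(\mathbb I\{Y>y-1\}-2[Y-y]^+\bigr).
\]
By \eqref{eq:zero}, $2\E_\infty[Y-y]^+\le\Pro_\infty(Y>y-1)$. Taking $y=0$ gives the mean bound in \eqref{eq:tail}. We also get $\Pro_\infty(Y>y+1)\le\frac12\Pro_\infty(Y>y-1)$. The tail bound is trivial on $[-1,1]$, so it follows by induction. The bounds on $\bq$ and $\ba^\infty$ now follow from \eqref{eq:growth} and the Lipschitz continuity of $\alpha$.

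For the utility, take $\bz=0$ and use the identity $\bp_s\cdot(\br_s-\ba_s)=\Gamma_s(\bp_s)+U(\ba^*)-U(\ba_s)$. The same summation, with $\Gamma\ge0$ and concavity of $U$, yields
\[
\E_t\|\bp^+\|^2\le\|\bp\|^2-2\delta\bigl(U(\ba^*)-\E_tU(\bar\ba)\bigr)+\delta^2B^2 .
\]
Now apply \eqref{eq:zero} and Jensen's inequality. \hfill$\square$

\textit{Consequences used below.} Put $\bx=\bp-\bp^*$, $\bx^+=\bp^+-\bp^*$ and $\varepsilon=\Gamma(\bp)+\delta$. By \eqref{eq:tail}, \eqref{eq:growth} and Taylor expansion of $\alpha$,
\begin{equation}\label{eq:basic}
\E_\infty\varepsilon^\beta=\cO(\delta^\beta)\ \text{ for each }\beta>0,\qquad\|\bx\|^2=\cO(\varepsilon),\qquad\bar\ba-\ba^*=-\bG\bx+\cO(\varepsilon).
\end{equation}
Here and below, the constants in $\cO(\cdot)$ are deterministic.

Fix a small $\rho_1>0$. Call a frame \emph{near} if $\|\bx\|\le\rho_1$ and \emph{far} otherwise. Far frames have steady-state probability $\cO(e^{-c\varphi})$ and satisfy $\varepsilon\ge\mu\rho_1^2$. Hence an estimate $\cO(\varepsilon^\beta)$ of a uniformly bounded quantity needs to be checked on near frames only.

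For large $\varphi$, no queue empties during a near frame, so $\bx^+=\bx-\delta(\bar\br-\bar\ba)$ there. With $\bfm\triangleq\E_t\bar\br-\ba^*$, equation \eqref{eq:zero} gives
\begin{equation}\label{eq:flow}
\ba^\infty-\ba^*=\E_\infty\bfm+\cO(e^{-c\varphi}).
\end{equation}

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}
By Lemma~\ref{lem:generic}, we may assume that $\bom$ is regular. Write $\bx=(\bu,\bz)$ in the coordinates of Section~\ref{sec:dual}. On near frames, put $\by=\chi(\bu)$ and $\bJ=\chi'(\bu)$. Let $\nu_2$ be the quadratic Taylor polynomial of $\nu$.

\textit{Step 1: The normal component.} Since $g$ is Lipschitz, $\nu(\bu)=\cO(\|\bu\|^2)$ and $g(\chi(\bu))=\cO(\|\bu\|^2)$, we have $g(\bp^*-(\bu,0))=\cO(\|\bu\|^2)$. Convexity and (R3) give
\[
g(\bp)\ge2g\bigl(\bp^*+(0,\bz/2)\bigr)-g\bigl(\bp^*-(\bu,0)\bigr)\ge c\|\bz\|-C\|\bu\|^2 .
\]
Therefore
\begin{equation}\label{eq:collapse}
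\|\bu\|^2+\|\bz\|=\cO(\varepsilon).
\end{equation}
All prices $\bp_s$ of a near frame are thus within $\rho\triangleq\|\bz-\nu(\bu)\|+\delta B=\cO(\varepsilon)$ of $\by$. We take $\rho_1$ small and $\varphi$ large enough for (R2) to apply to all radii below.

\textit{Step 2: Proof of (a).} Choose $\br_s'\in\cR(\by,\bH_s)$ measurably. Then $\E_t\br_s'\in\partial h(\by)$, so (R1) gives
\[
\bJ^\sfT(\E_t\br'_s-\ba^*)=\nabla(g\circ\chi)(\bu)=\bQ\bu+\cO(\|\bu\|^2).
\]
Both $\by$ and $\rho$ are determined before the frame, so (R2) gives $\E_t\|\bJ^\sfT(\br_s-\br_s')\|=\cO(\rho)$. Together with \eqref{eq:basic} and \eqref{eq:collapse}, this shows that
\begin{equation}\label{eq:tan}
\bJ^\sfT\bfm=\bQ\bu+\cO(\varepsilon),\qquad\bJ^\sfT(\bar\ba-\ba^*)=-\bG_\parallel\bu+\cO(\varepsilon).
\end{equation}

The normal component of $\bfm$ can be of order one, and the curvature of $\cM$ feeds it into the drift of $\bu$. We cancel this effect with the polynomial test function
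\[
\Pi(\bx)\triangleq\bu+\nu_2'(\bu)^\sfT\bz,\qquad\bth\triangleq\frac{\Pi(\bx)-\Pi(\bx^+)}{\delta}.
\]
The vector $\bth$ is uniformly bounded. Since $\nu_2'$ is linear,
\[
\Pi(\bx^+)-\Pi(\bx)=(\bu^+-\bu)+\nu_2'(\bu)^\sfT(\bz^+-\bz)+\nu_2'(\bu^+-\bu)^\sfT\bz^+ .
\]
The last term is $\cO(\delta\varepsilon)$, and $\nu_2'(\bu)=\nu'(\bu)+\cO(\|\bu\|^2)$. Hence $\bth=\bJ^\sfT(\bar\br-\bar\ba)+\cO(\varepsilon)$ on near frames. By \eqref{eq:tan}, on all frames,
\begin{equation}\label{eq:theta}
\E_t\bth=\bL\bu+\cO(\varepsilon).
\end{equation}
Now $\E_\infty\bth=0$ by \eqref{eq:zero}, so $\E_\infty\bu=\cO(\delta)$. Also $\E_\infty\|\bz\|=\cO(\delta)$ by \eqref{eq:collapse}. Thus $\E_\infty\bx=\cO(\delta)$. Part (a) follows from $\bq-\bq^*=\varphi\tau\bx$ and \eqref{eq:basic}.

\textit{Step 3: Proof of (b).} We have $\bth=(\bar\br-\ba^*)_\parallel+\cO(\sqrt\varepsilon)$. Condition (R2) at $\bp^*$, with radius $\|\bx\|+\delta B$, gives $\E_t\|(\bar\br-\bar\br^*)_\parallel\|=\cO(\sqrt\varepsilon)$. Moreover, $\E\bar\br^*_\parallel=\ba^*_\parallel$ by (R1). Hence $\E_t\bth\bth^\sfT=\bSig+\cO(\sqrt\varepsilon)$.

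Let $\bze=\Pi(\bx)/\sqrt\delta$. Its increment is $-\sqrt\delta\,\bth$, and $\bu=\sqrt\delta\,\bze+\cO(\varepsilon)$. For fixed $\bw\in\R^d$, apply \eqref{eq:zero} to $e^{\mathrm i\bw\cdot\bze}$, expand to second order, use \eqref{eq:theta} and divide by $\delta$:
\[
\E_\infty\Bigl\{e^{\mathrm i\bw\cdot\bze}\Bigl(\mathrm i\,\bw^\sfT\bL\bze+\tfrac12\bw^\sfT\bSig\bw\Bigr)\Bigr\}=\cO(\sqrt\delta).
\]
By \eqref{eq:basic}, each moment of $\bze$ is bounded uniformly in $\varphi$. The laws of $\bze$ are therefore tight, and the characteristic function $\phi$ of any limit point satisfies
\[
(\bL\bw)\cdot\nabla\phi(\bw)+\tfrac12\bw^\sfT\bSig\bw\,\phi(\bw)=0 .
\]
Integrating along $\lambda\mapsto e^{-\lambda\bL}\bw$ and using $\phi(0)=1$ gives $\phi(\bw)=\exp(-\frac12\bw^\sfT\bS\bw)$. Finally, $\bx/\sqrt\delta-(\bze,0)=\cO(\varepsilon/\sqrt\delta)$ tends to zero in every moment. This proves (b).

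\textit{Step 4: Proof of (c).} By (a) and \eqref{eq:flow},
\begin{equation}\label{eq:gap}
U(\ba^*)-U(\ba^\infty)=-\E_\infty\{\bp^*\cdot\bfm\}+\cO(\delta^2).
\end{equation}
Let $\ell=h(\by)-\by\cdot\E_t\bar\br\ge0$ on near frames, and $\ell=0$ on far frames. On near frames,
\[
\by\cdot\bfm=g(\by)-\ell=\tfrac12\bu^\sfT\bQ\bu-\ell+\cO(\|\bu\|^3),\qquad
\by-\bp^*=\bJ\bu-(0,\nu_2(\bu))+\cO(\|\bu\|^3).
\]
Combining these with \eqref{eq:tan} gives, on all frames,
\begin{equation}\label{eq:split}
-\bp^*\cdot\bfm=\tfrac12\bu^\sfT\bQ\bu-\nu_2(\bu)\cdot\bfm_\perp+\ell+\cO(\varepsilon^{3/2}).
\end{equation}
By (b), the first term has steady-state mean $\frac\delta2\operatorname{tr}(\bQ\bS)+o(\delta)$. We show that the next two have mean $o(\delta)$.

By \eqref{eq:basic} and \eqref{eq:collapse}, the test function $\nu_2(\bu)\cdot\bz$ has conditional mean increment $-\delta\,\nu_2(\bu)\cdot\bfm_\perp+\cO(\delta\varepsilon^{3/2})$. So \eqref{eq:zero} gives $\E_\infty\{\nu_2(\bu)\cdot\bfm_\perp\}=\cO(\delta^{3/2})$.

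To bound $\ell$, define the second difference
\[
\Delta(\bu,\be,\bH)\triangleq V(\chi(\bu),\bH)-2V(\chi(\bu)+\be,\bH)+V(\chi(\bu)+2\be,\bH).
\]
With $\be=\bp_s-\by$, we have $V(\by+\be,\bH_s)=(\by+\be)\cdot\br_s$ and $V(\by+2\be,\bH_s)\ge(\by+2\be)\cdot\br_s$. Thus $V(\by,\bH_s)-\by\cdot\br_s\le\Delta(\bu,\be,\bH_s)$.

For fixed $\be$, the Lipschitz function $\lambda\mapsto V(\chi(\lambda\bu)+\be,\bH)$ has derivative $\br\cdot\chi'(\lambda\bu)\bu$ almost everywhere, where $\br$ is any maximizer at that price. Hence, for all $\|\be\|\le\rho$,
\[
|\Delta(\bu,\be,\bH)-\Delta(0,\be,\bH)|\le C\|\bu\|\int_0^1\Omega(\chi(\lambda\bu),2\rho,\bH)\,d\lambda .
\]
By (R2), it follows that
\[
\ell\le\rho\,\varpi(\rho)+C\|\bu\|\rho,\qquad\varpi(\rho)\triangleq\rho^{-1}\E\max_{\|\be\|\le\rho}\Delta(0,\be,\bH)\le2B .
\]
A finite convex function equals its value at $\bp^*$ plus its directional derivative, up to $o(\|\be\|)$. The directional derivative is positively homogeneous, so it cancels in $\Delta(0,\be,\bH)$. By dominated convergence, $\varpi(\rho)\to0$ as $\rho\to0$. For any fixed $\rho_2>0$,
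\[
\rho\,\varpi(\rho)\le\rho\sup_{\rho'\le\rho_2}\varpi(\rho')+2B\rho^2/\rho_2 .
\]
Since $\rho=\cO(\varepsilon)$, letting $\delta\to0$ and then $\rho_2\to0$ shows that $\E_\infty\ell=o(\delta)$. Part (c) follows from \eqref{eq:gap} and \eqref{eq:split}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:table}}\label{app:table}
Since the table is finite, $\cR(\bp,\bH)\subset\cR(\bp^*,\bH)$ for all $\bH$ and all $\bp$ in a fixed neighborhood of $\bp^*$. On near frames, therefore, $\bp^*\cdot\bfm=h(\bp^*)-\bp^*\cdot\ba^*=0$. By \eqref{eq:flow} and Taylor's theorem,
\begin{equation}\label{eq:sq}
U(\ba^*)-U(\ba^\infty)=\Theta\bigl(\|\ba^\infty-\ba^*\|^2\bigr)+\cO(e^{-c\varphi}).
\end{equation}
It remains to prove the claims on the rate error.

\textit{Part (i).} The polytope $\mathcal F$ is the probability-weighted Minkowski sum of the finitely many sets $\operatorname{conv}\cR(\bp^*,\bH)$. The linear space $\mathcal V$ parallel to $\mathcal F$ thus almost surely contains all differences of points of $\cR(\bp^*,\bH)$. Take $\cM=\bp^*+\mathcal V^\perp$. Near $\bp^*$, the function $h$ is linear on $\cM$, and $\Omega=0$ almost surely for small $\rho$. Condition (R3) holds because $\ba^*$ is in the relative interior of $\mathcal F$. So Theorem~\ref{thm2}(a) applies. The claim on almost every $\bom$ is part of Lemma~\ref{lem:generic}.

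\textit{Part (ii).} The vector $\bv$ exists by the supporting hyperplane theorem, and the upper bound is in Theorem~\ref{thm1}. For the lower bound, note that $\E X=\bv\cdot\ba^*$. Put $y=\bv\cdot\bx$ and define the bounded variable $\eta$ by
\[
y^+=y-\delta(X-\E X)+\delta\eta .
\]
On near frames, $\eta=(X-\bv\cdot\bar\br)+\bv\cdot(\bar\ba-\ba^*)$, and the first term is nonnegative. Hence $\eta\ge-C\sqrt\varepsilon$ on all frames. Since $\E_\infty\eta=0$ by \eqref{eq:zero}, we get $\E_\infty|\eta|\le C\sqrt\delta$.

For $\kappa>0$, the function $F(y)=\sqrt{y^2+\kappa^2\delta}$ is convex and $1$-Lipschitz. It satisfies $F''\ge1/(12\kappa\sqrt\delta)$ for $|y|\le2\kappa\sqrt\delta$. The variable $X$ is bounded and independent of the past, so for small $\delta$,
\[
\E_tF(y^+)-F(y)\ge\frac{\delta^{3/2}\operatorname{Var}X}{24\kappa}\,\mathbb I\{|y|\le\kappa\sqrt\delta\}-\delta\,\E_t|\eta| .
\]
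By \eqref{eq:zero}, $\Pro_\infty(|y|\le\kappa\sqrt\delta)\le24C\kappa/\operatorname{Var}X$. A small fixed $\kappa$ makes this at most $1/2$, so $\E_\infty|y|\ge c\sqrt\delta$.

Take $\br^\circ$ in the relative interior of $\mathcal F$ and $\beta>0$ with $\br^\circ\pm\beta\bv\in\mathcal F$. The subgradient inequality gives $\beta|y|\le g(\bp)+(\ba^*-\br^\circ)\cdot\bx$. As $\E_\infty g(\bp)=\cO(\delta)$, we obtain $\|\E_\infty\bx\|\ge c\sqrt\delta$ for small $\delta$. Finally, $\ba^\infty-\ba^*=-\bG\,\E_\infty\bx+\cO(\delta)$ by \eqref{eq:basic}, and $\bG$ is invertible. \hfill$\square$

\section{Proof of Corollary~\ref{cor:zf}}\label{app:zf}
Take $\cM$ to be an open neighborhood of $\bp^*$, so that (R3) is vacuous. The scheduling problem separates over the RUs, so we check (R1) and (R2) for one RU.

Let $z_k=\ln\gamma_k$. The feasible rates are the $\br\in[0,R]^K$ with $\sum_k(e^{r_k}-1)e^{-z_k}\le1$. Let $\bp>0$. If $R\mathbf 1$ is feasible, it is the unique maximizer. Otherwise the power constraint is tight at every maximizer, and strict convexity makes the maximizer unique. It is the water-filling solution
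\[
r_k=\min\{[y_k]^+,R\},\qquad y_k=z_k+\ln p_k-\lambda,
\]
where $\lambda$ is any level that makes the constraint tight.

\textit{Condition (R2).} If each $\ln p_k$ changes by at most $\beta$, then monotonicity and continuity give a new level within $\beta$ of $\lambda$. Each $r_k$ thus changes by at most $2\beta$. This proves (R2), and uniqueness of the maximizer gives $\nabla h=\E\br$.

\textit{Condition (R1).} Put $b_k(\by)=(e^{\min\{[y_k]^+,R\}}-1)e^{-y_k}$. Tightness of the constraint reads $e^\lambda=\bp\cdot\mathbf b(\by)$, that is,
\[
\bz=\Phi_{\bp}(\by)\triangleq\by-\ln\bp+\mathbf 1\ln\bigl(\bp\cdot\mathbf b(\by)\bigr).
\]
Let $\mathcal Y$ be the open set of $\by$ with $0<y_k<R$ for some $k$. The map $\Phi_{\bp}$ is locally Lipschitz on $\mathcal Y$. It is injective there, because an unclipped UE makes the level $\lambda$ unique. Its image is the set of $\bz$ for which $R\mathbf 1$ is infeasible, up to the null set on which a vector in $\{0,R\}^K$ uses exactly the full power. Since $b_k+\partial b_k/\partial y_k=\mathbb I\{0<y_k<R\}$ almost everywhere, its Jacobian determinant is
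\[
D_{\bp}(\by)=\frac{\sum_kp_k\mathbb I\{0<y_k<R\}}{\bp\cdot\mathbf b(\by)} .
\]
If $\varrho$ is the density of $\bz$, then, up to an additive constant independent of $\bp$,
\[
\E r_k=\int_{\mathcal Y}\min\{[y_k]^+,R\}\,\varrho(\Phi_{\bp}(\by))\,D_{\bp}(\by)\,d\by .
\]

For $\bp$ near $\bp^*$, the first and second $\bp$-derivatives of $\ln(\bp\cdot\bv)$ are bounded uniformly over nonzero $\bv\ge0$. Hence $\Phi_{\bp}-\Phi_{\bp^*}$ and $D_{\bp}/D_{\bp^*}$ are bounded with two $\bp$-derivatives, uniformly in $\by$. The density $\varrho$ is a mixture of translates of one Gaussian density. So the supremum $\varrho^\sharp(\bz)$ of the absolute values of $\varrho$ and its first two derivatives, over a ball of fixed radius about $\bz$, is integrable. The integrand and its first two $\bp$-derivatives are dominated by $C\varrho^\sharp(\Phi_{\bp^*}(\by))D_{\bp^*}(\by)$, which is integrable by the same change of variables. Thus $\nabla h\in C^2$, and $\bom$ is regular.

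\textit{Positivity of $\mathsf C_U$.} Here $\bQ=\nabla^2h(\bp^*)$. For every channel, $r_1$ is nondecreasing in $p_1$. Since $\varrho>0$, with positive probability no UE is clipped at a given RU. On that event, $\partial r_1/\partial p_1=1/p_1-1/\sum_kp_k>0$ at this RU. By Fatou's lemma, $\bQ\ne0$.

Next, make the shadowing of any subset of UEs very favorable at all RUs and that of the others very unfavorable. This shows that $\bar\br^*$ comes arbitrarily close to each vertex of $[0,JR]^K$ with positive probability. Hence $\bSig\succ0$, $\bS\succ0$ and $\operatorname{tr}(\bQ\bS)>0$.

Since $U$ is Lipschitz, Theorem~\ref{thm2}(c) gives $\|\ba^\infty-\ba^*\|\ge c/\varphi$ for large $\varphi$. Theorem~\ref{thm2}(a) gives the matching upper bound. \hfill$\square$

\end{document}
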